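# Relevant Topological Evidence Logic: Transfer, Complexity and Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedlár recently axiomatised Topological Evidence Logic (TEL) over the weak relevant logic $\mathsf B$, leaving open its decidability and its extension to stronger logics such as $\mathsf R$ and $\mathsf E$. We show that his modal axioms are strongly complete and conservative over every extension of $\mathsf B$ that is strongly complete for its Routley–Meyer frames, provided each added rule has an instance with provable premises. This covers $\mathsf{B,DW,TW,RW,T,E}$ and $\mathsf R$. Over $\mathsf B$ and $\mathsf{DW}$ the resulting logic has the finite model property and is EXPTIME-complete. Over the other five it is undecidable. We also prove McKinsey–Tarski theorems, in which the space is fixed and the frame on it varies. Over $\mathsf R$, the axioms are complete for the rationals and for every non-empty Polish space without isolated points, with an extra axiom when the number of components is finite. Over $\mathsf B$ the same holds after adding one rule, which cannot be omitted. "Polish" cannot be weakened to "separable metrisable".

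## 1 Introduction

When $\Box$ is read as interior, $\mathsf{S4}$ is the logic of topological spaces. By the theorem of McKinsey and Tarski [13], it is already the logic of any one separable metric space without isolated points. Topological Evidence Logic puts this semantics to epistemic use: open sets are pieces of evidence, and a hypothesis is justified when its interior is dense [2]. Density is expressed with the global modality $\mathrm A$, whose classical behaviour is well understood. Its relation to global consequence is studied in [8], its computational cost in [9], and completeness for individual metric spaces in [1, 7, 20].

Sedlár [19] has carried TEL over to relevant logic, using an additional operator $\Box^c$ for the interior of the complement. His main theorem states that a system $BS4_{\mathrm A,c}$ proves exactly the formulas valid on all Routley–Meyer frames equipped with a topology of up-sets. It also answers a question of Standefer and French [21].

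That theorem concerns one propositional base and derivations without premises, and it gives no control over the size or topology of countermodels. Decidability and the extension to $\mathsf R$ and $\mathsf E$ are listed as open in [19]. We know of no later solution.

In this article we solve both problems and strengthen the theorem in three ways.

- **Transfer (Theorem 8).** Under a mild condition on rules, TEL over a logic $L$ is strongly complete and conservative *if and only if* $L$ is strongly complete. The frames for $L$ need not be canonical or first-order definable.
- **Complexity (Theorem 13).** TEL over $\mathsf B$ or $\mathsf{DW}$ has countermodels of exponential size and is EXPTIME-complete. Over $\mathsf{TW,RW,T,E,R}$ it is undecidable, although $\mathsf{TW}$ and $\mathsf{RW}$ are themselves decidable [4].
- **Metric spaces (Theorem 20).** Over $\mathsf B$ and $\mathsf R$, we axiomatise consequence on $\mathbb Q$, and consequence from finitely many premises on each non-empty Polish space without isolated points.

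Section 2 fixes the setting. Sections 3 and 4 treat transfer and complexity. Section 5 explains why metric spaces call for extra rules, Section 6 proves the metric completeness theorems, and Section 7 concludes. Two arguments of a standard kind are given in the appendix.

## 2 Relevant TEL over an arbitrary base

The language $\mathfrak L$ is built from countably infinitely many variables using $\neg,\land,\lor,\to$. The modal language adds $\Box,\Box^c,\mathrm A$. For a fixed variable $p_0$, put $\bot=\mathrm Ap_0\land\neg\mathrm Ap_0$ and $\top=\mathrm Ap_0\lor\neg\mathrm Ap_0$.

**Definition 1** ([19]). A *frame* $\langle X,\le,N,R,{}^*\rangle$ consists of a non-empty pre-ordered set, an up-set $N$, a ternary relation and a unary operation, such that:

- (RM1) $x\in N$ and $Rxyz$ imply $y\le z$;
- (RM2) every $y$ has some $x\in N$ with $Rxyy$;
- (RM3) $R$ is closed downwards in its first two arguments and upwards in the third;
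- (RM4–5) ${}^*$ reverses $\le$, and $x^{**}=x$.

A *model* assigns up-sets to the variables and interprets the connectives by $\cap$, $\cup$ and
$$\neg P=\{x\mid x^*\notin P\},\qquad P\to P'=\{x\mid \forall y,z\,(Rxyz\ \&\ y\in P\Rightarrow z\in P')\}.$$
An *up-model* also has a topology whose open sets are up-sets. There $\llbracket\Box\alpha\rrbracket=\mathit{Int}\llbracket\alpha\rrbracket$ and $\llbracket\Box^c\alpha\rrbracket=\mathit{Int}(X\setminus\llbracket\alpha\rrbracket)$. The set $\llbracket\mathrm A\alpha\rrbracket$ is $X$ if $\llbracket\alpha\rrbracket=X$, and is empty otherwise. A formula $\alpha$ is *valid* if $N\subseteq\llbracket\alpha\rrbracket$.

By (RM1–2), $\alpha\to\beta$ is valid iff $\llbracket\alpha\rrbracket\subseteq\llbracket\beta\rrbracket$. Note also that
$$\mathrm A\neg\alpha\text{ holds iff }\llbracket\alpha\rrbracket=\emptyset,\qquad \mathrm A(\neg\alpha\lor\beta)\text{ holds iff }{}^*\text{ maps }\llbracket\alpha\rrbracket\text{ into }\llbracket\beta\rrbracket.\tag{1}$$

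The system $\mathsf B$ has the axioms
$$\alpha\to\alpha,\quad \alpha_1\land\alpha_2\to\alpha_i,\quad \alpha_i\to\alpha_1\lor\alpha_2,\quad \neg\neg\alpha\to\alpha,\quad \alpha\land(\beta\lor\gamma)\to(\alpha\land\beta)\lor(\alpha\land\gamma),$$
$$(\alpha\to\beta)\land(\alpha\to\gamma)\to(\alpha\to\beta\land\gamma),\qquad(\alpha\to\gamma)\land(\beta\to\gamma)\to(\alpha\lor\beta\to\gamma).$$
Its rules are modus ponens, adjunction, $\alpha\to\neg\beta\Rightarrow\beta\to\neg\alpha$, and the rules leading from $\alpha\to\beta$ to $(\gamma\to\alpha)\to(\gamma\to\beta)$ and to $(\beta\to\gamma)\to(\alpha\to\gamma)$.

**Definition 2.** A *base* $L$ is an extension of $\mathsf B$ by axiom schemata and finitary rule schemata in $\mathfrak L$, where each rule has an instance whose premises are all theorems of $L$. The system $\mathrm{TEL}(L)$ consists of the schemata of $L$ and the following, for $\heartsuit\in\{\Box,\mathrm A\}$ and $\{e,\bar e\}=\{\mathrm A\alpha,\neg\mathrm A\alpha\}$:

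- (M1) $\heartsuit\alpha\land\heartsuit\beta\to\heartsuit(\alpha\land\beta)$; $\ \heartsuit\alpha\to\alpha$; $\ \heartsuit\alpha\to\heartsuit\heartsuit\alpha$; $\ \alpha\to\beta\Rightarrow\heartsuit\alpha\to\heartsuit\beta$.
- (M2) $\Box^c\alpha\to\Box\Box^c\alpha$; $\ \Box^c\alpha\land\alpha\to\bot$; $\ \Box\beta\land\alpha\to\bot\Rightarrow\Box\beta\to\Box^c\alpha$.
- (M3) $\neg\mathrm A\alpha\to\mathrm A\neg\mathrm A\alpha$; $\ \mathrm A(\alpha\to\beta)\to(\mathrm A\alpha\to\mathrm A\beta)$.
- (M4) $e\land\bar e\to\beta$; $\ \beta\to e\lor\bar e$; $\ e\to(\bar e\to\beta)$; $\ e\to(\beta\to e)$; $\ e\to\Box e$.

Thus $\mathrm{TEL}(\mathsf B)$ is Sedlár's $BS4_{\mathrm A,c}$, and every axiomatic extension of $\mathsf B$ is a base.

**Definition 3.** A set of formulas is *closed* for a system if it contains the axioms and is closed under all the rules. We write $\Gamma\vdash\varphi$ if $\varphi$ lies in the least closed set containing $\Gamma$. An *$L$-frame* is a frame on which the valid formulas of each model form an $L$-closed set.

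A system is *strongly complete* for a class $\mathcal K$ of frames if, whenever $\Gamma\nvdash\varphi$, some (up-)model on a frame in $\mathcal K$ validates $\Gamma$ but not $\varphi$. It is *finitely strongly complete* if this holds for finite $\Gamma$. We call $\mathrm{TEL}(L)$ *conservative* if its relation $\vdash$ agrees with that of $L$ on $\mathfrak L$.

A frame validates each principle below iff it satisfies the matching condition [17, 18].

| | Principle | Condition |
|---|---|---|
| Ctp | $(\alpha\to\neg\beta)\to(\beta\to\neg\alpha)$ | $Rxyz\Rightarrow Rxz^*y^*$ |
| Pre | $(\alpha\to\beta)\to((\gamma\to\alpha)\to(\gamma\to\beta))$ | $Rxyu\ \&\ Ruzw\Rightarrow\exists s(Ryzs\ \&\ Rxsw)$ |
| Suf | $(\alpha\to\beta)\to((\beta\to\gamma)\to(\alpha\to\gamma))$ | $Rxyu\ \&\ Ruzw\Rightarrow\exists s(Rxzs\ \&\ Rysw)$ |
| Con | $(\alpha\to(\alpha\to\beta))\to(\alpha\to\beta)$ | $Rxyz\Rightarrow\exists s(Rxys\ \&\ Rsyz)$ |
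| Red | $(\alpha\to\neg\alpha)\to\neg\alpha$ | $Rxx^*x$ |
| Ass | $\alpha\to((\alpha\to\beta)\to\beta)$ | $Rxyz\Rightarrow Ryxz$ |
| Nec | $\alpha\Rightarrow(\alpha\to\beta)\to\beta$ | $\exists n\in N\ Rxnx$ |

A *standard base* is $\mathsf B$ with any selection of these principles. The familiar ones are $\mathsf{DW}=\mathsf B+\text{Ctp}$, $\mathsf{TW}=\mathsf{DW}+\text{Pre}+\text{Suf}$, $\mathsf{RW}=\mathsf{TW}+\text{Ass}$, $\mathsf T=\mathsf{TW}+\text{Con}+\text{Red}$, $\mathsf E=\mathsf T+\text{Nec}$ and $\mathsf R=\mathsf T+\text{Ass}$. Every standard base is strongly complete for its frames (Appendix A.1).

**Lemma 4 (Soundness).** *The formulas valid in an up-model on an $L$-frame form a $\mathrm{TEL}(L)$-closed set.*

*Proof.* All truth sets are up-sets, which takes care of the schemata of $L$. The modal axioms are valid in all up-models [19]. The modal rules say that $\Box$ and $\mathrm A$ preserve inclusion, and that an open set disjoint from $P$ lies in $\mathit{Int}(X\setminus P)$. ∎

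## 3 Transfer of completeness

In [19], a canonical model is *anchored* by fixing the truth values of all formulas $\mathrm A\alpha$. We perform this step syntactically, before any frame is built. The frame can then be supplied by the completeness theorem for $L$.

Fix a $\mathrm{TEL}(L)$-closed set $\Theta$. Write $\alpha\preceq\beta$ for $\alpha\to\beta\in\Theta$, and $\equiv$ for the associated equivalence. Modulo $\equiv$, formulas form a De Morgan lattice with bounds $\bot,\top$, in which $\Theta$ is a filter. Implication preserves binary meets in its consequent and turns binary joins in its antecedent into meets.

For $e$ as in (M4) we have $e\preceq\heartsuit e$. Arguing by cases on $\mathrm Ap_0$ and $\neg\mathrm Ap_0$, and using (M4), we get
$$\top\preceq\heartsuit\top,\qquad\top\preceq\top\to\top,\qquad\top\preceq\bot\to\bot.\tag{2}$$
Call $\sigma$ *open* if $\sigma\equiv\Box\sigma$. The open formulas include $\top,\bot,e,\Box\alpha,\Box^c\alpha$ and are closed under $\land,\lor$. For open $\sigma$, (M1–2) give
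$$\sigma\preceq\Box\alpha\iff\sigma\preceq\alpha,\qquad\sigma\preceq\Box^c\alpha\iff\sigma\land\alpha\preceq\bot.\tag{3}$$
In particular $\Box^c$ is antitone, so all connectives respect $\equiv$.

We call $\Theta$ *anchored* if $\top\not\equiv\bot$ and, for all $\alpha$, we have $\mathrm A\alpha\equiv\top$ when $\alpha\equiv\top$ and $\mathrm A\alpha\equiv\bot$ otherwise.

**Lemma 5 (Anchoring).** *If $\Gamma\nvdash\varphi$ in $\mathrm{TEL}(L)$, then some anchored closed set contains $\Gamma$ and omits $\varphi$.*

*Proof.* By Zorn's lemma, let $\Theta$ be maximal among the closed sets containing $\Gamma$ and omitting $\varphi$. Since $\top\in\Theta$ and $\varphi\notin\Theta$, we have $\top\not\equiv\bot$. Fix $e,\bar e$ as in (M4), and write $\alpha\equiv_e\beta$ for $e\land\alpha\equiv e\land\beta$.

*The relation $\equiv_e$ is a congruence.* It suffices to show that conjoining $e$ to an argument of a connective does not change the result modulo $\equiv_e$.

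- For $\land,\lor,\neg$ this is a lattice calculation, since $\neg e\equiv\bar e$ is the complement of $e$.
- For $\heartsuit$, use $\heartsuit(e\land\alpha)\equiv\heartsuit e\land\heartsuit\alpha$ and $e\preceq\heartsuit e$.
- The open formula $e\land\Box^c(e\land\alpha)$ has meet $\bot$ with $\alpha$, so it lies below $\Box^c\alpha$ by (3). The other inequality is antitonicity.
- For consequents, use $\alpha\to e\land\beta\equiv(\alpha\to e)\land(\alpha\to\beta)$ and $e\preceq\alpha\to e$.
- For antecedents, use $\alpha\to\beta\equiv(e\land\alpha\to\beta)\land(\bar e\land\alpha\to\beta)$ and $e\preceq\bar e\to\beta\preceq\bar e\land\alpha\to\beta$.

*The set $\Theta_e=\{\psi\mid\bar e\lor\psi\in\Theta\}$ is closed.* It contains $\Theta$. Consider a rule schema, treating $\bot$ as a constant, and an instantiation $s$ that sends its premises into $\Theta_e$. Some instantiation $s_0$ sends its premises to theorems. For the rules of $L$ this is assumed, and for the two modal rules it is clear. On schematic letters put
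$$s'(\xi)=(\bar e\lor s(\xi))\land(e\lor s_0(\xi)).$$
Then $s'(\xi)\equiv_es(\xi)$ and $s'(\xi)\equiv_{\bar e}s_0(\xi)$. Both relations are congruences and their intersection is $\equiv$. Hence, for every formula schema $\pi$,
$$s'(\pi)\equiv(\bar e\lor s(\pi))\land(e\lor s_0(\pi)).$$
So $s'$ sends the premises, and therefore the conclusion, into $\Theta$. By the same equivalence, $s$ sends the conclusion into $\Theta_e$.

Now $\Theta_e\cap\Theta_{\bar e}=\Theta$. One of these two sets therefore omits $\varphi$, and by maximality equals $\Theta$. Since $e\preceq\top\to e$, we have $\top\to e\in\Theta_e$, and likewise for $\bar e$. Thus every $\mathrm A\alpha$ is equivalent to $\top$ or to $\bot$. By (M1) and (2), the first case occurs iff $\alpha\equiv\top$. ∎

A propositional model that treats $\mathrm Ap_0$ as a variable need not make $\top$ true everywhere. The next lemma repairs this without leaving the class of $L$-frames.

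**Lemma 6 (Trimming).** *Let $U$ be an up-set of an $L$-frame and let $D=\neg U$. Suppose that $D\subsetneq U$, $N\subseteq U$ and*
$$U\subseteq U\to U,\qquad U\subseteq D\to D,\qquad D\subseteq U\to D,\qquad D\to U\subseteq U.$$
*Then the restriction of the frame to $Y=U\setminus D$ is an $L$-frame. The up-sets $P$ with $D\subseteq P\subseteq U$ form a subalgebra, which $P\mapsto P\cap Y$ maps isomorphically onto the algebra of up-sets of $Y$. For such $P$, we have $N\subseteq P$ iff $N\cap Y\subseteq P$.*

*Proof.* The set $Y=\{x\mid x,x^*\in U\}$ is closed under ${}^*$. For (RM2), let $y\in Y$ and $Rnyy$ with $n\in N$. If $n\in D$, then $n\in U\to D$ and so $y\in D$, which is false. Hence $n\in Y$. The other frame postulates are universal.

The interval $[D,U]$ is closed under $\cap,\cup,\neg$. For its members $P,P'$ we also have
$$D\subseteq U\to D\subseteq P\to P'\subseteq D\to U\subseteq U.$$
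The map $P\mapsto P\cap Y$ has inverse $P\mapsto P\cup D$ and commutes with $\cap,\cup,\neg$. For $\to$, suppose $x\in Y$, $Rxyz$, $y\in P$ and $z\notin P'$. Then $y\in U$ and $z\notin D$. Since $x\in(U\to U)\cap(D\to D)$, also $z\in U$ and $y\notin D$. So every counterexample to $P\to P'$ at $x$ lies in $Y$.

The last claim of the lemma holds because $N\setminus Y\subseteq D$. It follows that every model on $Y$ has the same valid formulas as some model on the original frame. Hence $Y$ is an $L$-frame. ∎

A formula of $\mathfrak L$ is valid in a disjoint union of models iff it is valid in each summand. So $L$-frames are also closed under disjoint unions. For a set $\Sigma$ of formulas, let $\Sigma^\ell$ be its closure under $\land,\lor$. The construction of a topology from open formulas in the next lemma goes back to [13].

**Lemma 7 (Truth Lemma).** *Let $\Theta$ be anchored, and let $\Sigma\ni\top,\bot$ be closed under subformulas. Let $\mathcal K$ be a class of $L$-frames closed under trimming. Assume one of the following:*

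- *$L$ is strongly complete for $\mathcal K$, and $\mathcal K$ is closed under countable disjoint unions;*
- *$\Sigma$ is finite, $L$ is finitely strongly complete for $\mathcal K$, and $\mathcal K$ is closed under finite disjoint unions.*

*Then there is an up-model on a frame in $\mathcal K$ in which:*

1. *a formula of $\Sigma$ is valid iff it belongs to $\Theta$;*
2. *for $\alpha,\beta\in\Sigma^\ell$, we have $\llbracket\alpha\rrbracket\subseteq\llbracket\beta\rrbracket$ iff $\alpha\preceq\beta$;*
3. *the sets $\llbracket\sigma\rrbracket$, for open $\sigma\in\Sigma^\ell$, form a basis.*

*Proof.* Regard formulas that begin with a modal operator as additional variables. The modal language then becomes a copy of $\mathfrak L$, in which $\Theta$ is $L$-closed. Choose a set $\Lambda$ of representatives of $\Sigma^\ell$ modulo the distributive lattice laws. Let $\Delta$ consist of $\Sigma$, all $\alpha\to\beta$ with $\alpha,\beta\in\Lambda$, and the following members of $\Theta$:
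$$\top\to(\top\to\top),\quad\top\to(\bot\to\bot),\quad\bot\to(\top\to\bot),\quad(\bot\to\top)\to\top.$$
The set $\Delta$ is countable, and it is finite if $\Sigma$ is. Note that $\bot\in\Delta\setminus\Theta$.

For each $\theta\in\Delta\setminus\Theta$ we have $\Delta\cap\Theta\nvdash_L\theta$. Choose a countermodel in $\mathcal K$ for each such $\theta$, and form their disjoint union, with truth sets $|\alpha|$. A member of $\Delta$ is valid there iff it belongs to $\Theta$.

Lemma 6 therefore applies to $U=|\top|$ and $D=|\bot|$, and $D\subseteq|\alpha|\subseteq U$ for $\alpha\in\Sigma^\ell$. On the trimmed frame $Y$, the sets $\|\alpha\|=|\alpha|\cap Y$ satisfy claims 1 and 2. Interpret each variable $p$ by $\|p\|$. As a basis take the up-sets $\|\sigma\|$ for open $\sigma\in\Sigma^\ell$. They include $Y$ and are closed under intersection.

It remains to show $\llbracket\psi\rrbracket=\|\psi\|$ by induction on $\psi\in\Sigma$. Lemma 6 gives the propositional cases.

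(i) $\psi=\Box\alpha$. The set $\|\Box\alpha\|$ is basic. By (3), a basic set lies in it iff it lies in $\|\alpha\|$. So $\|\Box\alpha\|=\mathit{Int}\|\alpha\|$.

(ii) $\psi=\Box^c\alpha$. The set $\|\Box^c\alpha\|$ is basic. By (3), a basic set lies in it iff it is disjoint from $\|\alpha\|$.

(iii) $\psi=\mathrm A\alpha$. We have $\|\alpha\|=Y$ iff $\alpha\equiv\top$. As $\Theta$ is anchored, $\|\mathrm A\alpha\|$ is $Y$ in this case and is empty otherwise. ∎

**Theorem 8 (Transfer).** *Let $L$ be a base.*

1. *$L$ is strongly complete for the $L$-frames iff $\mathrm{TEL}(L)$ is conservative and strongly complete for them.*
2. *The same equivalence holds for finite strong completeness, both for all $L$-frames and for finite $L$-frames.*

*Proof.* Suppose $L$ is complete in the relevant sense, and $\Gamma\nvdash\varphi$ in $\mathrm{TEL}(L)$. Apply Lemma 5, and then Lemma 7 to the subformulas of $\Gamma\cup\{\varphi,\top,\bot\}$. This gives a countermodel.

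For conservativity it suffices to consider finitely many premises. Any propositional countermodel becomes an up-model under the indiscrete topology, so Lemma 4 applies.

Conversely, if $\Gamma\nvdash_L\varphi$, conservativity and completeness of $\mathrm{TEL}(L)$ give a countermodel, whose topology we discard. ∎

**Corollary 9.** *For every standard base $L$, including $\mathsf E$ and $\mathsf R$, the system $\mathrm{TEL}(L)$ is conservative, and is sound and strongly complete for the $L$-frames.*

## 4 Complexity of relevant TEL

For the upper bound we combine filtration, used for relevant logics by Fine [6], with Pratt's elimination of types [16].

Let $L\in\{\mathsf B,\mathsf{DW}\}$ and let $\Gamma$ be finite. Let $\Sigma$ consist of the $m$ subformulas of $\Gamma\cup\{\varphi\}$ and a fresh variable $\nu$, which will mark $N$. Fix a set $G$ of formulas $\mathrm A\alpha\in\Sigma$. A *$G$-type* is a pair $a=(a^+,a^-)$ of subsets of $\Sigma$ satisfying the following, for both signs and all formulas in $\Sigma$:

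- $a^\pm$ treats $\land,\lor$ classically, and $\neg\alpha\in a^\pm$ iff $\alpha\notin a^\mp$;
- $\heartsuit\alpha\in a^\pm$ implies $\alpha\in a^\pm$, and $\Box^c\alpha\in a^\pm$ implies $\alpha\notin a^\pm$;
- $\mathrm A\alpha\in a^\pm$ iff $\mathrm A\alpha\in G$;
- $\nu\in a^\pm$ implies $\Gamma\subseteq a^\pm$.

Put $a^*=(a^-,a^+)$, and $a\le b$ iff $a^+\subseteq b^+$ and $b^-\subseteq a^-$. Call $a$ *normal* if $\nu\in a^+$. Write $a\sqsubseteq b$ if $b^+$ contains every member of $a^+$ that begins with $\Box$ or $\Box^c$.

Let $R_0abc$ mean that $\alpha\to\beta\in a^+$ and $\alpha\in b^+$ always imply $\beta\in c^+$, and that $b\le c$ if $a$ is normal. For $\mathsf B$ put $R=R_0$. For $\mathsf{DW}$, let $Rabc$ mean that $R_0abc$ and $R_0ac^*b^*$.

A set $W$ of $G$-types is *saturated* if each $a\in W$ has the following witnesses in $W$:

1. the type $a^*$, and a normal $n$ with $Rnaa$;
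2. for $\alpha\to\beta\in\Sigma\setminus a^+$, types $b,c$ with $Rabc$, $\alpha\in b^+$ and $\beta\notin c^+$;
3. for $\Box\alpha\in\Sigma\setminus a^+$, a type $b\sqsupseteq a$ with $\alpha\notin b^+$;
4. for $\Box^c\alpha\in\Sigma\setminus a^+$, a type $b\sqsupseteq a$ with $\alpha\in b^+$;
5. for $\mathrm A\alpha\in\Sigma\setminus a^+$, a type $b$ with $\alpha\notin b^+$.

**Lemma 10.** *We have $\Gamma\nvdash\varphi$ in $\mathrm{TEL}(L)$ iff, for some $G$, some saturated set contains a normal $a$ with $\varphi\notin a^+$. Any such set carries a countermodel.*

*Proof.* A non-empty saturated set, with the normal types as $N$, is an $L$-frame. Condition 1 gives closure under ${}^*$ and (RM2), and the rest holds by definition. Take the $\sqsubseteq$-up-sets as open sets. They are also $\le$-up-sets. Let $p$ hold at $a$ iff $p\in a^+$.

By induction, each $\psi\in\Sigma$ holds at $a$ iff $\psi\in a^+$. For $\to,\Box,\Box^c,\mathrm A$, the definitions give the direction from right to left, and conditions 2–5 give the other. So a set as in the statement carries a countermodel, and $\Gamma\nvdash\varphi$ by Lemma 4.

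Conversely, take a countermodel from Corollary 9, interpret $\nu$ as $N$, and let $G$ collect the true formulas $\mathrm A\alpha\in\Sigma$. Assign to $x$ the type formed by the members of $\Sigma$ true at $x$ and at $x^*$. This assignment preserves $\le$, ${}^*$ and $R$, so the realised types satisfy 1, 2 and 5. For 3 and 4, note that the points whose type is $\sqsupseteq$ that of $x$ form a neighbourhood of $x$, being a finite intersection of open sets. ∎

The lower bounds use conjunctions $\theta$ of formulas $\mathrm A\alpha$ and $\neg\mathrm A\alpha$. Such a $\theta$ holds everywhere or nowhere. So, for standard $L$, the formula $\neg\theta$ is unprovable in $\mathrm{TEL}(L)$ iff $\theta$ holds in some up-model on an $L$-frame. Neither reduction uses $\Box$ or $\Box^c$, so the topology is immaterial.

**Lemma 11.** *$\mathrm{TEL}(\mathsf B)$ and $\mathrm{TEL}(\mathsf{DW})$ are EXPTIME-hard.*

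*Proof.* Given classical modal formulas $\gamma,\delta$, it is EXPTIME-hard to decide whether some Kripke model makes $\gamma$ true everywhere and $\delta$ true somewhere [9]. Take a fresh variable $w$. Let $\tau$ fix variables, commute with $\neg,\land$, and send $\Box\psi$ to $\top\to(\neg w\lor\tau\psi)$. Let $\theta$ be the conjunction of
$$\mathrm A(\neg w\lor\tau\gamma),\qquad\neg\mathrm A\neg(w\land\tau\delta),\qquad\mathrm A(\neg\chi\lor\chi),$$
where $\chi$ ranges over $w$ and the translations of the subformulas of $\gamma,\delta$.

Suppose $\theta$ holds. By (1), each $\llbracket\chi\rrbracket$ is closed under ${}^*$, so $\neg$ acts on it as complement. On $\llbracket w\rrbracket$, let $x$ see $z$ iff $\exists y\,Rxyz$. By induction, a subformula $\psi$ is true at $x$ in this Kripke model iff $x\in\llbracket\tau\psi\rrbracket$. So $\gamma$ is true everywhere and $\delta$ somewhere.

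Conversely, add a point $n$ to a suitable Kripke model. Let $\le$ and ${}^*$ be the identity, let $N=\{n\}$, and let $w$ hold at the old points. Put $Rxyz$ iff $y=z$ and either $x=n$ or $x$ sees $z$. This is a model on a $\mathsf{DW}$-frame in which $\theta$ holds. ∎

The next proof borrows Knudstorp's way of forming grid squares from Pre and Suf [11]. His undecidability theorem also needs the axiom of hypothetical syllogism, which $\mathrm A$ lets us dispense with.

**Lemma 12.** *$\mathrm{TEL}(\mathsf{TW})$ and $\mathrm{TEL}(\mathsf{RW})$ are undecidable.*

*Proof.* It is undecidable whether a finite set of Wang tiles tiles $\mathbb Z^2$ [3]. Use a variable $t$ for each tile, and further variables $h,h',v$. Let $r_t$ and $u_t$ be the disjunctions of the tiles that fit to the right of $t$ and above $t$, with $\bot$ for an empty disjunction. Let $\theta$ be the conjunction of
$$\mathrm A\bigvee_t\big(t\land(h\to r_t)\land(v\to u_t)\big),\qquad \mathrm A\neg(t\land t')\quad(t\ne t'),$$
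$$\mathrm A\Big(h'\lor\bigwedge_t(t\to r_t)\Big),\quad\mathrm A\neg(h\land h'),\quad\mathrm A\neg(h\to\bot),\quad\mathrm A\neg(v\to\bot).$$

The group $\mathbb Z^2$ is an $\mathsf{RW}$-frame with the identity order, $N=\{0\}$, $x^*=-x$, and $Rxyz$ iff $x+y=z$. A tiling makes $\theta$ true there, with $h$ true only at $(1,0)$, $h'$ true elsewhere, and $v$ true only at $(0,1)$.

Conversely, let $\theta$ hold on a $\mathsf{TW}$-frame. Every point carries exactly one tile. Put $xR_vz$ if $Rxyz$ for some $y\in\llbracket v\rrbracket$. Put $xR_hz$ if $Rxyz$ or $Ryxz$ for some $y\in\llbracket h\rrbracket$. By $\theta$, both relations are serial and respect the corresponding matching conditions.

Suppose $xR_huR_vw$, with witnesses $y\in\llbracket h\rrbracket$ and $z\in\llbracket v\rrbracket$. Apply Suf if $Rxyu$, and Pre if $Ryxu$. Either way some $s$ has $Rxzs$ and $Rysw$, so $xR_vsR_hw$. Hence a path of $k$ horizontal steps followed by $k$ vertical steps can be filled in to a correctly tiled square. By König's lemma, $\mathbb Z^2$ can be tiled. ∎

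**Theorem 13.** *Let $L\in\{\mathsf B,\mathsf{DW}\}$. If $\Gamma\cup\{\varphi\}$ is finite with $m$ subformulas and $\Gamma\nvdash\varphi$ in $\mathrm{TEL}(L)$, there is a countermodel on an $L$-frame with at most $4^{m+1}$ points. Both theoremhood and derivability from finitely many premises are EXPTIME-complete. For $L\in\{\mathsf{TW,RW,T,E,R}\}$, theoremhood in $\mathrm{TEL}(L)$ is undecidable.*

*Proof.* The size bound follows from Lemma 10. For each of the at most $2^m$ sets $G$, start with all $G$-types and repeatedly delete those that lack a witness. This computes the largest saturated set in exponential time. The lower bounds follow from Lemmas 11 and 12 and, for $\mathsf{T,E,R}$, from conservativity and the undecidability of these logics [22]. ∎

## 5 Towards metric completeness

Call a frame *flat* if $\le$ is the identity. An up-model whose topology is $T_1$ has a flat frame, because every set $X\setminus\{y\}$ is then an up-set. In a flat frame, $n\in N$ and $Rnyz$ force $y=z$. It follows that flat frames validate the rule
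$$\chi\lor\big((\alpha\land\gamma\to\beta)\land(\alpha\to\beta\lor\gamma)\big)\ \Rightarrow\ \chi\lor(\alpha\to\beta).\tag{Cut}$$
This rules out a McKinsey–Tarski theorem for Sedlár's system as it stands.

**Proposition 14.** *Some formula is valid in all up-models with a $T_1$ topology but is unprovable in $\mathrm{TEL}(\mathsf B)$.*

*Proof.* By (Cut), the formula
$$\neg\mathrm A\big(s\lor((p\land r\to q)\land(p\to q\lor r))\big)\lor s\lor(p\to q)$$
is valid on flat frames. Now take points $n,n',y,z$, with $y<z$ as the only strict inequality. Let ${}^*$ swap $y,z$ and fix $n,n'$, and let $N=\{n,n'\}$. Let $R$ consist of $(n,y,z)$ and all $(n',a,b)$ with $a\le b$. Interpret $s,p,r,q$ by $\{n',y,z\}$, $\{y,z\}$, $\{z\}$, $\emptyset$, and use the indiscrete topology. The argument of $\mathrm A$ holds everywhere, while $s$ and $p\to q$ fail at $n$. ∎

Let $\mathsf B^\flat$ be $\mathsf B$ with (Cut). Let $\mathsf R^\flat$ be $\mathsf R$ with disjunctive syllogism,
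$$\alpha,\ \neg\alpha\lor\beta\ \Rightarrow\ \beta.\tag{DS}$$
Both are bases.

For $\mathsf R$ we use a symmetric notation. Put $Sxyz$ iff $Rxyz^*$, and $Qxyzw$ iff $\exists u\,(Sxyu\ \&\ Su^*zw)$. Then Ctp and Ass together say that $S$ is invariant under all permutations. Given this, Pre and Suf say the same of $Q$.

If also $Rxxx$ for all $x$, the frame is an $\mathsf R$-frame. For Red, apply Ctp and Ass to $Rx^*x^*x^*$. For Con, apply Pre to $Ryyy$ and $Ryxz$, and then apply Ass.

**Lemma 15.** *Let $L\in\{\mathsf B,\mathsf R\}$. Every flat $L$-frame is an $L^\flat$-frame, and $L^\flat$ is strongly complete for countable flat $L$-frames.*

*Proof.* We have seen that (Cut) is sound. In a flat $\mathsf R$-frame, Red and (RM1) give $n^*=n$ for $n\in N$, so (DS) is sound.

Let $\Theta$ be $L^\flat$-closed with $\varphi\notin\Theta$. It suffices to find a flat countermodel. The frame conditions and the validity of a formula in a model are first-order, so we can then pass to a countable elementary substructure. We use the theories and canonical models of Appendix A.1.

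*Case $L=\mathsf B$.* Call a theory *good* if it contains $\Theta$ and is closed under (Cut). We claim that every upward directed set $I$ disjoint from $\Theta$ is disjoint from some good prime theory.

Take a maximal good theory $n$ disjoint from $I$. For every $\delta$, the set $n_\delta=\{\psi\mid\psi\lor\delta\in n\}$ is a good theory containing $n$. Suppose $\alpha\lor\beta\in n$ and $\alpha,\beta\notin n$. Then $n_\beta$ properly extends $n$, so it contains some $\iota\in I$. Hence $\beta\in n_\iota$, so $n_\iota$ contains some $\iota'\in I$. But then $\iota\lor\iota'\in n$, and directedness puts a member of $I$ in $n$. This proves the claim.

Modify the canonical model of $\Theta$ as follows. Use the identity order, let $N'$ be the set of good prime theories, and put $R'xyz$ iff $Rxyz$ and either $x\notin N'$ or $y=z$. Then (RM1) is immediate. For (RM2), apply the claim to $\{\alpha\to\beta\mid\alpha\in y,\ \beta\notin y\}$.

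Truth still coincides with membership. The only new case is $\alpha_0\to\beta_0\notin n$ with $n\in N'$. Enumerate all formulas as $\gamma_0,\gamma_1,\dots$. Given $\alpha_i\to\beta_i\notin n$, by (Cut) one of $\alpha_i\land\gamma_i\to\beta_i$ and $\alpha_i\to\beta_i\lor\gamma_i$ lies outside $n$. Take it as $\alpha_{i+1}\to\beta_{i+1}$.

The filter $y$ generated by the $\alpha_i$ and the ideal generated by the $\beta_i$ cover all formulas. No implication from the filter to the ideal lies in $n$. So they are disjoint, $y$ is prime and $R'nyy$, with $\alpha_0\in y$ and $\beta_0\notin y$, as required.

The model validates $\Theta$, and it refutes $\varphi$ by the claim for $I=\{\varphi\}$.

*Case $L=\mathsf R$.* We follow Meyer and Routley's method of adjoining an identity point [14]. Recall that $\mathsf R$ proves $\alpha\lor\neg\alpha$, $\neg(\alpha\land\neg\alpha)$ and $\alpha\land(\alpha\to\beta)\to\beta$.

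By (DS), $\Theta$ is disjoint from the ideal generated by $\varphi$ and all formulas $\alpha\land\neg\alpha$. Extend $\Theta$ to a prime theory $o$ disjoint from this ideal. Then $o^*=o$. Moreover $o$ is $\mathsf R$-closed: modus ponens follows from the third theorem above, and the one-premise rules are axioms of $\mathsf R$. In the canonical model of $o$ we have $Royz$ iff $y\subseteq z$, and $Rxxx$ for all $x$.

Add a point $1=1^*$, put $N'=\{1\}$, and use the identity order. Keep $S$ on the old triples. Let a triple containing $1$ be in $S'$ iff it is a permutation of some $(1,x,x^*)$. Then $S'$ is symmetric, $R'1yz$ holds iff $y=z$, and $R'xxx$ always holds.

If one argument of $Q'$ is $1$, then $Q'$ reduces to $S'$ of the other three. On old quadruples $Q'=Q$, because a witness $1$ can be replaced by $o$. So $Q'$ is symmetric, and we have a flat $\mathsf R$-frame.

Let $\pi$ send $1$ to $o$ and fix the old points, and pull the valuation back along $\pi$. The map $\pi$ preserves ${}^*$ and the ternary relation. An implication false at an old point keeps its old counterexample. If $\alpha\to\beta$ is false at $o$, some old $y$ satisfies $\alpha$ but not $\beta$, and $R'1yy$. By induction, $x$ and $\pi(x)$ satisfy the same formulas. So the valid formulas are exactly the members of $o$. ∎

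## 6 Relevant TEL on metric spaces

For a space $Z$, write $\Gamma\models^L_Z\varphi$ if $\varphi$ is valid in every up-model that validates $\Gamma$, is based on an $L$-frame and has underlying space $Z$. As in [19], no continuity is required of $R$ or ${}^*$.

An *interior map* is a continuous open map. Classical proofs pull a valuation back along such a map. Here the frame must be pulled back too, and the sizes of the fibres matter.

**Lemma 16.** *Consider an up-model on a flat $L$-frame with space $X$. Let $f:Z\to X$ be an interior surjection whose fibres all have the same cardinality $\kappa$. Then some up-model on an $L$-frame with space $Z$ has the same valid formulas.*

*Proof.* Identify the set $Z$ with $X\times\kappa$ so that $f$ is the projection. Give it the frame consisting of $\kappa$ disjoint copies of $X$, and pull the valuation back. This frame is flat, so the open sets of $Z$ are up-sets. The injective map $f^{-1}$ commutes with the Boolean operations, with $\neg$ and $\to$, and with interior. It also sends $N$ to the new set of normal points. ∎

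We use the following theorem of Goldblatt and Hodkinson [7], which builds on [13, 20].

> **(GH)** Every non-empty metric space without isolated points has an interior map onto every non-empty finite connected space.

They construct a so-called representation map onto every finite connected, locally connected, serial, transitive Kripke frame. A finite connected pre-order is such a frame, and for it a representation is an interior map. Standard facts on Polish spaces can be found in [10].

**Lemma 17.** *Let $X$ be a non-empty countable space.*

1. *If $X$ has a countable basis, there is an interior surjection $\mathbb Q\to X$ with infinite fibres.*
2. *Suppose $X$ has finitely many open sets and $j$ components. Let $Z$ be a Polish space without isolated points and with at least $j$ components. Then there is an interior surjection $Z\to X$ whose fibres all have cardinality $\mathfrak c$.*

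*Proof.* 1. We use a countable form of Ponomarev's construction [15]. List a basis as $(U_i)_{i\in\omega}$, repeating each set infinitely often. For a finite sequence $\sigma$ of indices put $U_\sigma=\bigcap_kU_{\sigma(k)}$.

For each pair $(\sigma,x)$ with $x\in U_\sigma$, choose $s\in\omega^\omega$ that extends $\sigma$ and has range $\{i\mid x\in U_i\}$, and put $f(s)=x$. There are countably many pairs and uncountably many candidates for each, so the choices can be made distinct. Let $Z_0\subseteq\omega^\omega$ be the subspace of chosen sequences.

The members of $Z_0$ extending $\sigma$ are mapped onto $U_\sigma$. Each $x\in U_\sigma$ has infinitely many preimages among them, since $x\in U_{\sigma'}$ for infinitely many extensions $\sigma'$ of $\sigma$. So $f$ is an open surjection with infinite fibres, and $Z_0$ has no isolated points. If $f(s)\in U_i$, then $i$ occurs in an initial segment of $s$, which gives continuity. By Sierpiński's theorem, the countable metric space $Z_0$ is homeomorphic to $\mathbb Q$.

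2. Let $q:X\to W$ be the finite $T_0$ quotient, and let $\mathbf 2$ be the indiscrete two-point space. Then $W\times\mathbf 2$ has $j$ components. Split $Z$ into $j$ non-empty clopen sets and apply (GH) to each. This gives an interior surjection $g':Z\to W\times\mathbf 2$. Let $g$ be its first coordinate.

Each fibre $g^{-1}(w)$ is locally closed, hence Polish. It has no isolated points, since the $g'$-image of an open set meeting it contains both $(w,0)$ and $(w,1)$. So its non-empty relatively open subsets have cardinality $\mathfrak c$.

We can therefore partition $g^{-1}(w)$ into relatively dense sets $Z_x$ of cardinality $\mathfrak c$, one for each $x\in q^{-1}(w)$. First choose disjoint countable dense sets by recursion along a countable basis, and then distribute the remaining points.

Let $f$ send $Z_x$ to $x$. Since $qf=g$, the map $f$ is continuous. By density, $f(O)=q^{-1}(g(O))$ for every open $O$, so $f$ is open. ∎

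**Definition 18.** For $1\le k<\infty$, let $C_k$ be the set of instances of
$$\Big(\mathrm A\bigvee_{0\le i\le k}\Box\alpha_i\ \land\bigwedge_{0\le i<j\le k}\mathrm A\neg(\Box\alpha_i\land\Box\alpha_j)\Big)\to\bigvee_{0\le i\le k}\mathrm A\neg\Box\alpha_i .$$
Put $C_\infty=\emptyset$.

By (1), $C_k$ forbids a partition into $k+1$ non-empty open sets, so it is valid on spaces with at most $k$ components. The schema $C_1$ is a version of Shehtman's connectedness axiom [20].

**Lemma 19.** *For $1\le k\le\infty$, the set of consequences of $C_k$ in $\mathrm{TEL}(\mathsf R)$ is closed under* (DS).

*Proof.* See Appendix A.2. ∎

**Theorem 20.** *Let $L\in\{\mathsf B,\mathsf R\}$, and let $\vdash$ denote derivability in $\mathrm{TEL}(L^\flat)$.*

1. *For every $\Gamma$, we have $\Gamma\vdash\varphi$ iff $\Gamma\models^L_{\mathbb Q}\varphi$.*
2. *Let $Z$ be a non-empty Polish space without isolated points. Let $k$ be its number of components, with $k=\infty$ if there are infinitely many. For finite $\Gamma$, we have $\Gamma\cup C_k\vdash\varphi$ iff $\Gamma\models^L_Z\varphi$.*
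3. *If $L=\mathsf R$ and $\Gamma=\emptyset$, both claims also hold for derivability in $\mathrm{TEL}(\mathsf R)$.*

*Proof.* Soundness follows from Lemmas 4 and 15 and the validity of $C_k$. For completeness, countable flat $L$-frames are closed under trimming and countable disjoint unions. By Lemma 15 we may therefore apply Lemma 7 to this class and the base $L^\flat$.

1. Suppose $\Gamma\nvdash\varphi$. Apply Lemmas 5 and 7, with $\Sigma$ the set of all formulas. We obtain a countable flat countermodel with a countable basis. Lemmas 17(1) and 16 move it to $\mathbb Q$.

2. Suppose $\Gamma\cup C_k\nvdash\varphi$. Take an anchored $\Theta\supseteq\Gamma\cup C_k$ omitting $\varphi$, and apply Lemma 7 to the subformulas of $\Gamma\cup\{\varphi,\top,\bot\}$. The resulting countable flat countermodel has finitely many open sets. Each has the form $\llbracket\sigma\rrbracket$ for an open $\sigma\in\Sigma^\ell$.

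Suppose it has more than $k$ components. Then it is partitioned by non-empty open sets $\llbracket\sigma_0\rrbracket,\dots,\llbracket\sigma_k\rrbracket$. By Lemma 7(2),
$$\bigvee_i\sigma_i\equiv\top,\qquad\sigma_i\land\sigma_j\equiv\bot\quad(i\ne j),\qquad\sigma_i\not\equiv\bot.$$
As $\Theta$ is anchored, the corresponding instance of $C_k$ has antecedent $\equiv\top$ and consequent $\equiv\bot$. This gives $\top\preceq\bot$, a contradiction. So Lemmas 17(2) and 16 move the countermodel to $Z$.

3. This follows from Lemma 19. ∎

In particular, over $\mathsf R$-frames, $\mathrm{TEL}(\mathsf R)$ is the logic of $\mathbb Q$, of the Cantor space and of the Baire space. With $C_1$ it is the logic of each $\mathbb R^n$, $n\ge1$.

The topological sum $\mathbb Q\sqcup\mathbb R$ is separable and metrisable, with no isolated points and infinitely many components. By (GH) it has an interior map onto every non-empty finite space, which is all that the classical completeness proof needs. Relevant TEL can tell it apart from $\mathbb Q$, because ${}^*$ compares cardinalities.

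**Proposition 21.** *Some formula is valid in all up-models on $\mathbb Q\sqcup\mathbb R$ but is provable in neither $\mathrm{TEL}(\mathsf B^\flat)$ nor $\mathrm{TEL}(\mathsf R^\flat)$.*

*Proof.* Let $\theta$ be the conjunction of
$$\mathrm A(\Box p\lor\Box r),\qquad\mathrm A\neg(\Box p\land\Box r),\qquad\mathrm A\neg\Box^c\Box q,$$
$$\mathrm A(\neg(\Box q\land\Box p)\lor\Box r),\qquad\mathrm A(\neg(\Box q\land\Box r)\lor\Box p).$$
By (1), $\theta$ says that two open sets partition the space, that $O=\llbracket\Box q\rrbracket$ is dense, and that ${}^*$ maps the part of $O$ in each of the two sets into the other.

In $\mathbb Q\sqcup\mathbb R$, one of the two sets contains $\mathbb R$, and hence uncountably many points of $O$. The other is countable. As ${}^*$ is injective, $\neg\theta$ is valid there.

Now take the flat frame of signs $\{-,0,+\}$, with $N=\{0\}$ and $x^*=-x$. Put $Rxyz$ iff some reals of signs $x,y$ have a sum of sign $z$. Then $S$ and $Q$ say that some reals of the given signs sum to zero, and $Rxxx$ holds. So this is an $\mathsf R$-frame.

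Use the basis $\{+\},\{-\},\{0,+\}$, and interpret $p,r,q$ by $\{0,+\},\{-\},\{-,+\}$. Then $\theta$ holds, so $\neg\theta$ is unprovable by Lemmas 4 and 15. ∎

## 7 Conclusion

Sedlár's modal axioms work over every strongly complete base, including $\mathsf R$ and $\mathsf E$. Among the seven familiar bases considered here, they give a decidable logic exactly over $\mathsf B$ and $\mathsf{DW}$, where it is EXPTIME-complete. Over $\mathsf B$ and $\mathsf R$, the logic of a non-empty Polish space without isolated points depends only on its number of components.

Several questions remain. Firstly, we do not know whether completeness for theorems alone transfers from $L$ to $\mathrm{TEL}(L)$. Secondly, we have not treated metric spaces over the other bases. For $\mathsf E$, the failure of Boolean negation to be conservative [12] suggests that new axioms are needed. Thirdly, Proposition 21 invites a classification of the logics of separable metric spaces that are not Polish.

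## A Technical appendix

### A.1 Canonical models

We run the usual construction [17, 18] over an arbitrary $L$-closed set $\Theta\subseteq\mathfrak L$. Define $\preceq$ as in Section 3. A *theory* is a set closed under conjunction and closed upwards under $\preceq$. It is *prime* if it contains a disjunct of each of its disjunctions. The empty set and the set of all formulas count as prime. By the prime filter theorem, a theory disjoint from an upward directed set extends to a prime theory disjoint from that set.

For theories $x,y$, the set $xy=\{\beta\mid\exists\alpha\in y\ (\alpha\to\beta\in x)\}$ is a theory. If $xy\subseteq z$ with $z$ prime, then either factor can be enlarged to a prime theory while keeping this inclusion. Indeed, $x$ and $y$ are respectively disjoint from the directed sets
$$\{\alpha\to\beta\mid\alpha\in y,\ \beta\notin z\},\qquad\{\alpha\mid\exists\beta\notin z\ (\alpha\to\beta\in x)\}.$$
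We call this step *priming*.

The *canonical model of $\Theta$* consists of the prime theories, ordered by inclusion. Put $x\in N$ iff $\Theta\subseteq x$, $Rxyz$ iff $xy\subseteq z$, and $x^*=\{\alpha\mid\neg\alpha\notin x\}$. Let $p$ hold at $x$ iff $p\in x$. Postulate (RM2) follows from $\Theta y=y$ by priming, and the others are immediate.

Truth coincides with membership. For the only non-trivial case, suppose $\alpha\to\beta\notin x$, and let $y$ be the theory generated by $\alpha$. Then $\beta\notin xy$. Extend $xy$ to a prime $z$ omitting $\beta$, and prime $y$. It follows that the valid formulas are exactly the members of $\Theta$.

The principles Pre, Suf, Con, Ass and Nec give, respectively,
$$x(yz)\subseteq(xy)z,\quad y(xz)\subseteq(xy)z,\quad(xy)y\subseteq xy,\quad yx\subseteq xy,\quad x\Theta\subseteq x.$$
Their frame conditions follow by priming.

For Ctp, suppose $xy\subseteq z$, $\alpha\to\beta\in x$ and $\alpha\in z^*$. Then $\neg\beta\to\neg\alpha\in x$ and $\neg\alpha\notin z$, so $\beta\in y^*$. Finally, Red applied to $\alpha\land\neg\beta$ gives $\alpha\to\beta\preceq\neg\alpha\lor\beta$, whence $xx^*\subseteq x$ for prime $x$. So every standard base is strongly complete for its frames.

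### A.2 Proof of Lemma 19

We extend Meyer's method of metavaluations (see [5]) to the modal operators. Let $\Theta$ be the set of consequences of $C_k$ in $\mathrm{TEL}(\mathsf R)$. Suppose $\alpha_0,\neg\alpha_0\lor\beta_0\in\Theta$ and $\beta_0\notin\Theta$. Take a prime theory $x\supseteq\Theta$ omitting $\beta_0$. It is closed under modus ponens, omits $\bot$, and contains $\alpha$ or $\neg\alpha$ for each $\alpha$.

Define a set $\hat x$ by recursion on formulas:

- variables and formulas $\Box^c\alpha$ belong to $\hat x$ iff they belong to $x$;
- $\hat x$ treats $\neg,\land,\lor$ classically;
- $\alpha\to\beta\in\hat x$ iff $\alpha\to\beta\in x$ and either $\alpha\notin\hat x$ or $\beta\in\hat x$;
- $\heartsuit\alpha\in\hat x$ iff $\heartsuit\alpha\in x$ and $\alpha\in\hat x$.

By simultaneous induction, $\alpha\in\hat x$ implies $\alpha\in x$, and $\alpha\notin\hat x$ implies $\neg\alpha\in x$. Besides excluded middle, double negation and the De Morgan laws, this uses the theorems $\alpha\land\neg\beta\to\neg(\alpha\to\beta)$ and $\neg\alpha\to\neg\heartsuit\alpha$. Since $x$ omits $\mathrm A\alpha\land\neg\mathrm A\alpha$, the sets $x$ and $\hat x$ agree on formulas $\mathrm A\alpha$.

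We show $\Theta\subseteq\hat x$ by induction on derivations. Clearly $\hat x$ is closed under modus ponens and adjunction, and the other rules of $\mathsf B$ are redundant in $\mathsf R$. Each remaining line has the form $\psi_1\to(\dots\to(\psi_j\to\chi))$, where we unfold its schema as far as possible. The line belongs to $x$, which contains $\hat x$ and is closed under modus ponens. So it suffices to assume $\psi_1,\dots,\psi_j\in\hat x$ and prove $\chi\in\hat x$, knowing that $\chi\in x$.

- For the axioms of $\mathsf R$ and the first four axioms of (M4), use the classical clauses and closure of $\hat x$ under modus ponens.
- For $\heartsuit\alpha\to\alpha$, use the clause for $\heartsuit$.
- For the axioms with $\chi=\heartsuit\chi'$, the assumptions directly give $\chi'\in\hat x$. The same holds for the rule in (M1), whose premise is in $\hat x$ by induction.
- The antecedent of $\Box^c\alpha\land\alpha\to\bot$ is not in $x$, hence not in $\hat x$.
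- For the rule in (M2), $\chi$ begins with $\Box^c$. For $C_k$, it is a disjunction of formulas $\mathrm A\alpha$, and $x$ is prime. In both cases $\chi\in x$ implies $\chi\in\hat x$.

Thus $\alpha_0$ and $\neg\alpha_0\lor\beta_0$ belong to $\hat x$. So $\beta_0\in\hat x\subseteq x$, a contradiction. ∎
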